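# Instance-Optimal Delay in Online Heavy-tailed Change-point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online detection of a change in mean when the false-positive rate (FPR) must be at most $\delta$ on every stream of independent, not necessarily identically distributed vectors with bounded variance. We ask how much this guarantee slows detection on the data actually observed. For a change from $P$ to $Q$ near time $N$, we give one algorithm, knowing neither law, whose delay is at most, to first order,
$$\max_{0\le s\le1}\frac{s\ln N+\ln(1/\delta)}{J_s(P,Q)}.$$
Here $J_s$ interpolates, through Rényi divergences, between the divergence of $Q$ from the heavy-tailed null class and $\mathrm{KL}(Q\|P)$. For fixed $\delta$ the delay is $\ln N/\mathrm{KL}(Q\|P)$, which matches an oracle that knows both laws and gives no heavy-tailed guarantee. The formula is the exact optimum if the delay guarantee must survive vanishing perturbations of the pre-change stream. For exactly i.i.d. segments it is optimal for fixed $\delta$, optimal for binary data, and always within a factor $4-2\sqrt2<1.172$ of optimal. We also find the exact optimum when the FPR must hold under martingale noise. It is larger, by a factor that can approach two.

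## 1 Introduction

In online change-point detection (OCPD), an algorithm reads a stream and must report a change soon after it happens, while rarely reporting one that did not happen. When the pre-change law $P$ and the post-change law $Q$ are known, the best delay is governed by $\mathrm{KL}(Q\|P)$ [Lorden, 1971; Lai, 1998]. If the probability of ever raising a false alarm is constrained, the delay also grows logarithmically with the time of the change. This regime has been studied for sub-Gaussian and binary data [Maillard, 2019; Alami et al., 2020; Huang and Veeravalli, 2025].

Sankararaman and Narayanaswamy [2023] posed the problem for vectors of which only a variance bound is known. Their FPR requirement is demanding, because the law may vary arbitrarily over time and only a change in its mean counts. They observed that detectors built for Gaussian or binary data are faster than theirs on such data, and left the closing of this gap open.

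Later work does not settle the question. Tang et al. [2026] allow a time-varying null and find univariate minimax delays up to logarithmic factors, with the tail class given as an input. Ram and Ramdas [2026] obtain the sharp constant for bounded means under a run-length constraint. That constant is the divergence of $Q$ from the *least favourable* null law. Delays governed by the *actual* divergence $\mathrm{KL}(Q\|P)$ are obtained by Saha and Ramdas [2026] for Gaussian data and by Bhattacharyya and Ramdas [2026] with conformal martingales. In those two results the no-change stream is identically distributed, so a change in shape alone may cause an alarm.

We seek an algorithm that *(i)* has finite-sample FPR control on all heavy-tailed, non-identically distributed streams, *(ii)* knows neither $P$ nor $Q$, and *(iii)* is as fast on each pair $(P,Q)$ as requirement *(i)* permits.

### 1.1 Main Contributions

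We construct one detector with the delay displayed in the abstract, in every dimension and without assuming bounded means (Theorems 4.2 and 4.3). For fixed $\delta$, it closes the first-order gap to every specialized detector. Its main ingredient replaces the union bound over time by an observable count of the opportunities for a false alarm.

We then prove lower bounds that hold even for detectors knowing $P$ and $Q$ (Theorem 5.1). They show that a gap can reappear when $\delta$ is polynomially small in $N$, and they quantify it.

Finally, we show that independence affects the leading term of the delay (Theorem 5.3). An FPR analysis that uses only conditional means and variances cannot in general give an optimal detector.

The delay results are first-order statements for each fixed pair $(P,Q)$, and we make no claim of computational efficiency. We use the model of Sankararaman and Narayanaswamy, but none of their theorems.

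## 2 Problem Setup

The observations $X_1,X_2,\dots$ lie in $\mathbb R^d$. We write $S[f]=\int f\,dS$.

### 2.1 Assumptions

A number $\sigma>0$ is known. Let $\mathcal P_\theta$ be the set of laws $S$ with mean $\theta$ and $S[\|x-\theta\|^2]\le\sigma^2$.

**Definition 2.1 (Null streams).** A *null stream* is a sequence of independent observations whose laws all lie in one $\mathcal P_\theta$. A *martingale null stream* is a sequence in which the conditional law of each $X_t$ given the past lies in one $\mathcal P_\theta$.

An *instance* is a pair $P\in\mathcal P_\theta$, $Q\in\mathcal P_{\theta'}$ with $\theta\ne\theta'$.

### 2.2 Performance Measures

**Definition 2.2 (Validity).** A possibly randomized stopping time $\tau$ is *$\delta$-valid* if $\mathbb P(\tau<\infty)\le\delta$ on every null stream. It is *strongly $\delta$-valid* if this holds on every martingale null stream.

Sankararaman and Narayanaswamy allow many changes. They call a detection false if the mean has not changed since the previous detection, and define the FPR as the worst-case expected fraction of false detections. The next lemma, proved in Appendix A, lets us work with a single stopping time.

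**Lemma 2.3.** *The first alarm of an algorithm with FPR at most $\delta$ is $\delta$-valid. Conversely, an algorithm that restarts after each alarm, and uses a $\delta/(r+1)$-valid stopping time in its $r$th run, has FPR at most $\delta$.*

**Definition 2.4 (Delay).** Fix an instance and $\delta'\in(0,1/2)$. Let $\mathfrak M(n,\eta)$ be the set of laws under which

- for $t\le n$, the conditional law of $X_t$ given the past is at most $e^\eta P$, as a measure;
- $X_{n+1},X_{n+2},\dots$ are i.i.d. with law $Q$, independently of the past.

The delay of $\tau$ at time scale $N$ is
$$\mathcal D_\eta(\tau,N)=\min\{\ell\ge0:\ \mathbb P(\tau>n+\ell)\le\delta'\text{ for all }N\le n\le2N,\ \mathbb P\in\mathfrak M(n,\eta)\}.$$

The case $\eta=0$ is the usual model with two i.i.d. segments. A small positive $\eta$ asks that the guarantee not rely on the pre-change data being exactly i.i.d. Taking a range of $n$ prevents a detector from spending its whole error budget at one time.

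**Notation.** Throughout, the instance and $\delta'$ are fixed, $N\to\infty$, and $\delta=\delta_N\in(0,1/2]$ satisfies $\ln(1/\delta)=o(N)$. We put
$$a=\ln N,\qquad b=\ln(1/\delta),\qquad L=a+b.$$
Our question is the following.

> *How small can the delay of a $\delta$-valid detector be on a given instance, and can one detector achieve this on all instances?*

## 3 The Information Profile of a Change

For $s\in(0,1]$, put $p=1/(1-s)\in(1,\infty]$ and
$$\Lambda_s(S\|P)=\ln\|dS/dP\|_{L^p(P)},$$
with value $\infty$ unless $S\ll P$. This is $s$ times the Rényi divergence of order $p$. Set $\Lambda_0=0$ for every $S$.

**Definition 3.1.** The *information profile* of an instance is
$$J_s=\inf_{S\in\mathcal P_\theta}\big\{\mathrm{KL}(Q\|S)+\Lambda_s(S\|P)\big\},\qquad0\le s\le1.$$
With the convention $1/\infty=0$, put
$$D^\star=\max_{s\in[0,1]}\frac{b+sa}{J_s},\qquad D^\circ=\max_{s\in[0,1/2]\cup\{1\}}\frac{b+sa}{J_s}.$$

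Informally, a null stream can hide about $N^se^{-\ell\Lambda_s(S\|P)}$ windows of length $\ell$ and law $S$ among $N$ samples from $P$. Each such window imitates $Q$ with probability about $e^{-\ell\,\mathrm{KL}(Q\|S)}$. The product of these two quantities is at most $\delta$ for all $s$ and $S$ precisely when $\ell\ge D^\star$.

**Proposition 3.2.** *The infimum and both maxima are attained, and the following hold.*

1. *$J_s$ is nondecreasing, $J_1=\mathrm{KL}(Q\|P)$, and $J_s\ge sJ_1$ for $s>0$. Moreover $0<J_0\le\ln\big(1+Q[\|x-\theta\|^2]/\sigma^2\big)$.*
2. *$\max\{L/J_1,\ b/J_0\}\le D^\circ\le D^\star\le a/J_1+b/J_0$. The last inequality is strict if $J_0<J_1<\infty$.*
3. *$D^\star\le(4-2\sqrt2)D^\circ$.*

The detector uses a dual description of $J_s$. Let $\mathcal F$ be the set of continuous positive functions on $\mathbb R^d$ with bounded logarithm. Fix a countable $\mathcal F_0\subset\mathcal F$ such that each member of $\mathcal F$ is a locally uniform limit of members of $\mathcal F_0$ with uniformly bounded logarithms. Such a set exists because $C(\mathbb R^d,[-M,M])$ is separable in the locally uniform topology for each integer $M$.

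**Theorem 3.3 (Dual certificates).** *Let $s\in[0,1]$ and $c<J_s$. There are $g,h\in\mathcal F_0$, a radius $\rho>0$ and a neighbourhood $U$ of $s$ in $[0,1]$ such that $Q[\ln g]>c$, $P[h]<1$, and*
$$S[g]\le S[h^{s'}]\qquad\text{whenever }s'\in U,\ S\in\mathcal P_\vartheta,\ \|\vartheta-\theta\|\le2\rho.$$

Both results are proved in Appendix A.

**Remark 3.4.** At $s=0$ the constraint is $S[g]\le1$, so $g$ is an e-value for the null class, as in Ram and Ramdas [2026]. For $s>0$, a null law may make $g$ large, but only by also making $h$ large. We use $g$ to raise alarms and $h$ to tell whether those alarms can be trusted.

## 4 Change-Point Detection Algorithm

A *design* $\mathfrak d$ consists of a centre $z\in\mathbb Q^d$, positive rationals $\rho,\alpha,\beta,\varepsilon$, and finitely many triples $(g_j,h_j,c_j)\in\mathcal F_0\times\mathcal F_0\times\mathbb Q$, $1\le j\le k$. We require that for every $s\in[0,1]$ some $j$ satisfies
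$$c_j\ge\beta+2\varepsilon+s\alpha\quad\text{and}\quad S[g_j]\le S[h_j^s]\ \text{ for all }S\in\mathcal P_\vartheta,\ \|\vartheta-z\|\le\rho.\tag{1}$$
This requirement does not mention $P$ or $Q$. The designs form a countable list $\mathfrak d_1,\mathfrak d_2,\dots$. For a given design, let $\mathcal H$ be the convex hull of the $h_j$, let $C=\max_j\|\ln h_j\|_\infty$, and put
$$\varphi(\mathfrak d,\ell)=e^{-\beta\ell}\max\Big\{1,\ (e^{\varepsilon\ell}+\ell)\,e^{-2\varepsilon\ell+C\sqrt\ell}\Big\}.$$
For all large $\ell$, this equals $e^{-\beta\ell}$.

A median-of-means test checks that the initial mean is near $z$. Put $m=\lceil512\sigma^2/\rho^2\rceil$ and split the first $mr$ samples into $r$ blocks of size $m$. The *gate with $r$ blocks* opens at time $mr$ if at least half of the block averages are within $\rho/2$ of $z$. Otherwise it stays closed.

> **Algorithm 1: Detection with a warning budget**
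>
> **Rule $(\mathfrak d,\ell)$.** Use the gate with $r=\lceil2\beta\ell\rceil$ blocks. Set $V_t=0$ for $t<\ell$. At each $t\ge\ell$, with $W_t=\{t-\ell+1,\dots,t\}$:
>
> 1. Compute the warning $Y_t=\min\big\{1,\ e^{-\alpha\ell}\max_{h\in\mathcal H}\prod_{u\in W_t}h(X_u)\big\}$, and set $V_t=V_{t-1}+Y_t$.
> 2. Let $E_t$ be the event that $\prod_{u\in W_t}g_j(X_u)\ge e^{c_j\ell}$ for every $j$.
> 3. Stop if the gate is open, $E_t$ holds, and $V_{t-\ell}\le e^{\varepsilon\ell}$.
>
> **Detector $\tau_\delta$.** Run every rule $(\mathfrak d_i,\ell)$ with $i\le\ell$ and $\varphi(\mathfrak d_i,\ell)\le\delta/(2\ell^3)$. Raise an alarm when the first of them stops.

Only finitely many rules can stop by any given time.

### 4.1 Connections to GLR

The test $E_t$ is a likelihood-ratio-type scan over the latest window, as in the generalized likelihood ratio (GLR) detector of Maillard [2019]. Such scans are usually calibrated by adding up the worst-case error probabilities of all windows. Algorithm 1 instead charges each window its observed warning $Y_t$, and retires a rule once its budget is spent. An aggressive rule therefore survives on a benign stream and is switched off on a dangerous one. The following lemma shows that the charge is large enough.

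**Lemma 4.1.** *On a null stream whose mean is within $\rho$ of $z$,*
$$\mathbb P(E_t)\le e^{-(\beta+2\varepsilon)\ell+C\sqrt\ell}\ \mathbb E[Y_t].$$

### 4.2 False-positive Guarantee

**Theorem 4.2.** *On every null stream, rule $(\mathfrak d,\ell)$ stops with probability at most $\varphi(\mathfrak d,\ell)$. Consequently $\tau_\delta$ is $\delta$-valid for every $\delta\in(0,1)$.*

Together with Lemma 2.3, this gives a finite-sample FPR guarantee for any number of changes. The first run then has level $\delta/2$, which does not affect the first-order delay.

### 4.3 Detection Delay Guarantee

**Theorem 4.3.** *For every instance and every sequence $\eta=\eta_N\to0$,*
$$\mathcal D_\eta(\tau_\delta,N)\le D^\star+o(L).$$

The proofs for this section are in Appendix B. Proposition 3.2(2) gives the following consequence.

**Corollary 4.4.** *If $\ln(1/\delta)=o(\ln N)$ and $\mathrm{KL}(Q\|P)<\infty$, the delay of $\tau_\delta$ is at most $(1+o(1))\ln N/\mathrm{KL}(Q\|P)$.*

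**Remark 4.5.** One can run $\tau_{\delta/2}$ alongside any other $\delta/2$-valid detector. These gains therefore do not require giving up that detector's finite-sample delay guarantees.

## 5 Lower Bounds

### 5.1 Independent Observations

**Theorem 5.1.** *Let $\tau$ be $\delta$-valid. It may depend on $P$, $Q$ and $N$.*

1. *If $\eta=\eta_N\in(0,1]$ and $\ln(1/\eta)=o(L)$, then $\mathcal D_\eta(\tau,N)\ge D^\star-o(L)$.*
2. *For exactly i.i.d. segments, $\mathcal D_0(\tau,N)\ge D^\circ-o(L)$.*
3. *The bound $\mathcal D_0(\tau,N)\ge L/J_1-o(L)$ holds even if false alarms are controlled only on the i.i.d. stream with law $P$.*

The proof is in Appendix C. With $\eta=1/\ln N$, for example, the optimal delay is $D^\star+o(L)$, and Algorithm 1 attains it on all instances at once. Part 3 shows that no specialized detector improves on Corollary 4.4.

**Remark 5.2.** Apply part 3 with $P$ replaced by the minimizer defining $J_0$. It follows that a delay bound holding uniformly over pre-change laws in $\mathcal P_\theta$ is at least $L/J_0-o(L)$. This limits every guarantee of the kind sought by Sankararaman and Narayanaswamy, which depends on the laws only through $\sigma$ and the means. For fixed $\delta$, Algorithm 1 is faster than this limit by the factor $J_1/J_0$.

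### 5.2 Martingale Noise

**Theorem 5.3.** *Every strongly $\delta$-valid $\tau$, even one depending on $P$, $Q$ and $N$, satisfies*
$$\mathcal D_0(\tau,N)\ge\frac{\ln N}{J_1}+\frac{\ln(1/\delta)}{J_0}-o(L).$$
*Conversely, there is a strongly $\delta$-valid detector, depending only on $d,\sigma,\delta$, with $\mathcal D_\eta\le a/J_1+b/J_0+o(L)$ for every instance and every $\eta\to0$.*

The proof is in Appendix D.

**Remark 5.4.** Let $\delta=N^{-c}$ with $c>0$, and suppose $J_0<J_1<\infty$. By Proposition 3.2(2), every strongly valid detector is slower than Algorithm 1 at first order. This covers detectors obtained by a union bound from martingale-valid confidence bounds, such as those of Whitehouse et al. [2024]. By contrast, in fixed-sample testing between convex classes, an adaptive choice of laws does not change the optimal error exponent [Brandão et al., 2014].

## 6 Examples

**Binary data.** If $P$ is Bernoulli, the only $S\in\mathcal P_\theta$ with $S\ll P$ is $P$ itself. Hence $J_s=J_1$ for all $s>0$, and $D^\circ=D^\star$. For exactly i.i.d. segments, the optimal delays are as follows, up to $o(L)$.

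| False alarms controlled on | Optimal delay |
|---|---|
| the i.i.d. stream with law $P$ | $(a+b)/J_1$ |
| all null streams | $\max\{(a+b)/J_1,\ b/J_0\}$ |
| all martingale null streams | $a/J_1+b/J_0$ |

The heavy-tailed guarantee is thus free at first order exactly when $a\ge(J_1/J_0-1)b$.

Sankararaman and Narayanaswamy simulate a change from mean $0.85$ to mean $0.15$ with $\sigma=1$. There $J_1>1.21$ and $J_0\le\ln1.6175<0.481$, so the factor in Remark 5.2 exceeds $2.5$.

For a change from mean $1-q$ to mean $q$ with $\sigma=1$, we have $J_0\le\ln2$, while $J_1\to\infty$ as $q\to0$. When $a/J_1=b/J_0$, the ratio of the last two rows is $2/(1+J_0/J_1)$, which tends to two. Proposition 3.2(2) shows that no instance gives a larger ratio.

**Gaussian data.** Let $P=\mathcal N(0,1)$, $Q=\mathcal N(\Delta,1)$ and $\sigma=1$. For fixed $\delta$, Algorithm 1 has the Gaussian delay $(2+o(1))\ln N/\Delta^2$, although $J_0\le\ln(2+\Delta^2)$.

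This example also shows that intermediate values of $s$ are needed. For $\Delta\ge2$, put
$$w=\frac1{4\Delta^2},\qquad\mu=\frac{w\Delta}{1-w},\qquad S=wQ+(1-w)\mathcal N(-\mu,\tfrac14).$$
Then $S$ has mean zero and second moment below one. The density of $\mathcal N(-\mu,1/4)$ with respect to $P$ is at most $2e^{2\mu^2/3}\le3$. Take $c=4\ln\Delta/\Delta^2<1$ and $p=1+c$, so that $s=c/(1+c)<1/2$. Since $\|dQ/dP\|_{L^p(P)}=e^{c\Delta^2/2}=\Delta^2$,
$$J_s\le\ln(1/w)+\ln(w\Delta^2+3)\le\ln(16\Delta^2).$$
Also $J_0\ge Q[\ln((1+x^2)/2)]=2\ln\Delta-O(1)$, because $(1+x^2)/2$ has mean at most one under every law in $\mathcal P_0$.

Now take $\delta=N^{-c}$. As $\Delta\to\infty$, the terms $s=0$ and $s=1$ are both at most $(2+o(1))a/\Delta^2$, whereas $D^\circ\ge(4-o(1))a/\Delta^2$. Here the heavy-tailed guarantee doubles the oracle delay, and neither endpoint of the profile reveals this.

## 7 Conclusions

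At any fixed false-positive level, validity on all finite-variance streams is compatible with the oracle delay on every instance. At polynomially small levels, its cost is described by the profile $J_s$ and depends on whether the observations are independent.

One case remains open. For exactly i.i.d. segments, when the maximum defining $D^\star$ is attained only in $(1/2,1)$, our bounds differ by a factor of at most $4-2\sqrt2$. It would also be useful to find small, computable families of designs with explicit finite-sample delays.

## A Proofs from Sections 2 and 3

### A.1 Proof of Lemma 2.3

On a null stream every detection is false, so the expected false fraction is the probability of any alarm within the horizon. Letting the horizon grow proves the first claim.

For the converse, condition on the history up to the $(r-1)$th detection. The later observations, up to the next change, form an initial segment of a null stream. Hence the $r$th detection occurs and is false with probability at most $\delta/(r+1)$. On that event there are at least $r$ detections. The FPR is therefore at most $\sum_{r\ge1}\delta/(r(r+1))=\delta$. ∎

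### A.2 Standard Tools

*Minimax* [Sion, 1958]. Let $\mathcal X,\mathcal Y$ be convex subsets of topological vector spaces, with $\mathcal X$ compact. If $f(x,y)$ is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

*Compactness.* If $S_i\in\mathcal P_{\theta_i}$ and $\theta_i\to\theta$, then $(S_i)$ is tight. Its weak limit points lie in $\mathcal P_\theta$, since means converge by uniform integrability and second moments are lower semicontinuous. In particular, the convex set $\mathcal P_\theta$ is weakly compact.

*Variational formulas.* We have
$$\mathrm{KL}(Q\|S)=\sup_{g\in\mathcal F}\{Q[\ln g]-\ln S[g]\},\qquad\Lambda_s(S\|P)=\sup_{h\in\mathcal F}\{\ln S[h^s]-s\ln P[h]\}.\tag{2}$$
The first is due to Donsker and Varadhan [1975]. The second is trivial for $s=0$. For $s>0$, Hölder's inequality bounds the supremum by $\Lambda_s$. Conversely, suppose the supremum is $\ln A<\infty$. Taking $h=(|f|+\epsilon)^{1/s}$ and $\epsilon\downarrow0$ gives $|S[f]|\le A\|f\|_{L^{1/s}(P)}$ for every bounded continuous $f$. Such functions are dense in $L^{1/s}(P)$ and determine finite measures. By duality, $S$ has a density with $L^p(P)$ norm at most $A$.

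### A.3 Proof of Proposition 3.2

By (2), the objective defining $J_s$ is a supremum of continuous functions of $(s,S)$ on the compact set $[0,1]\times\mathcal P_\theta$. So the infimum is attained and $J_s$ is lower semicontinuous. Since $Q\notin\mathcal P_\theta$, we get $J_0>0$. Monotonicity of $L^p$ norms shows that $J_s$ is nondecreasing. Thus $(b+sa)/J_s$ is upper semicontinuous, and both maxima are attained.

**Part 1.** The choice $S=P$ gives $J_s\le\mathrm{KL}(Q\|P)$. For any $S$ and $h\in\mathcal F$, formula (2) gives
$$sQ[\ln h]\le\mathrm{KL}(Q\|S)+\ln S[h^s]\le\mathrm{KL}(Q\|S)+\Lambda_s(S\|P)+s\ln P[h].$$
Optimizing over $h$ and $S$ yields $J_s\ge s\,\mathrm{KL}(Q\|P)$. In particular $J_1=\mathrm{KL}(Q\|P)$.

Put $v=Q[\|x-\theta\|^2]$ and $w=\sigma^2/(\sigma^2+v)$. Let $S$ give weight $w$ to $Q$ and weight $1-w$ to the point $\theta-w(\theta'-\theta)/(1-w)$. Its mean is $\theta$, and its variance is at most $wv+w^2v/(1-w)=\sigma^2$. Hence $J_0\le\ln(1/w)$.

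**Part 2.** The first two inequalities follow from the definitions. The last follows from $b/J_s\le b/J_0$ and $sa/J_s\le a/J_1$. If $J_1<\infty$, equality requires some $s>0$ with $J_s=J_0$. A minimizer $S$ for this $J_s$ has $\Lambda_s(S\|P)=0$. This forces $S=P$, and so $J_0=J_1$.

**Part 3.** For $s\ge1/2$, with $x=a/L$,
$$\frac{b+sa}{J_s}\le\frac b{J_{1/2}}+\frac a{J_1}\le D^\circ\Big(\frac b{b+a/2}+\frac aL\Big)=D^\circ\Big(4-(2-x)-\frac2{2-x}\Big)\le(4-2\sqrt2)D^\circ.\qquad∎$$

### A.4 Proof of Theorem 3.3

The set $\mathcal C=\{(g,h)\in\mathcal F^2:Q[\ln g]>c,\ P[h]<1\}$ is convex. For each $S\in\mathcal P_\theta$, formula (2) supplies $g,h\in\mathcal F$ with
$$Q[\ln g]-\ln S[g]+\ln S[h^s]-s\ln P[h]>c.$$
The left side is unchanged when $g$ or $h$ is rescaled. Rescale so that $P[h]$ is just below $1$ and $Q[\ln g]$ is just above $c$. Then $(g,h)\in\mathcal C$ and $S[h^s-g]>0$.

The quantity $S[h^s-g]$ is affine and weakly continuous in $S$. It is concave and sup-norm continuous in $(g,h)$. By the minimax theorem, one pair in $\mathcal C$ has $\min_{S\in\mathcal P_\theta}S[h^s-g]>0$. All the inequalities are strict and $\mathcal P_\theta\cup\{Q\}$ is tight, so we may take $g,h\in\mathcal F_0$.

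If no suitable $U$ and $\rho$ existed, there would be $s_i\to s$, $\theta_i\to\theta$ and $S_i\in\mathcal P_{\theta_i}$ with $S_i[h^{s_i}-g]<0$. A weak limit point $S\in\mathcal P_\theta$ would then have $S[h^s-g]\le0$, a contradiction. ∎

## B Proofs from Section 4

### B.1 The Gate

**Lemma B.1.** *On a martingale null stream whose mean is farther than $\rho$ from $z$, the gate opens with probability at most $2^{-r}$. If $\|\theta-z\|\le\rho/4$, $mr\le n$ and $e^{\eta m}\le2$, then under any law in $\mathfrak M(n,\eta)$ it stays closed with probability at most $2^{-r}$.*

*Proof.* We apply Chebyshev's inequality conditionally on the earlier blocks. In the first case, a block average is within $\rho/2$ of $z$ with probability at most $4\sigma^2/(m\rho^2)\le1/16$. In the second case, the conditional law of a block is at most $2P^{\otimes m}$. Its average is therefore farther than $\rho/2$ from $z$ with probability at most $32\sigma^2/(m\rho^2)\le1/16$. In either case an error needs at least $r/2$ such blocks, which has probability at most $2^r16^{-r/2}=2^{-r}$. ∎

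### B.2 Proof of Lemma 4.1

Let $S_u$ be the law of $X_u$. For $s\in[0,1]$ and $h\in\mathcal H$, put
$$\Phi(s,h)=\sum_{u\in W_t}\ln S_u[h^s]-s\alpha\ell.$$
Given $s$, choose $j$ as in (1). Markov's inequality and independence give
$$\mathbb P(E_t)\le e^{-c_j\ell}\prod_{u\in W_t}S_u[g_j]\le e^{-(\beta+2\varepsilon)\ell+\Phi(s,h_j)}.$$
The function $\Phi$ is continuous, convex in $s$ and concave in $h$, and $\mathcal H$ is compact. By the minimax theorem, a single $h\in\mathcal H$ satisfies
$$\mathbb P(E_t)\le e^{-(\beta+2\varepsilon)\ell}\min_{s\in[0,1]}e^{\Phi(s,h)}.\tag{3}$$

Put $Z=\sum_{u\in W_t}\ln h(X_u)-\alpha\ell$. Then $e^{\Phi(s,h)}=\mathbb Ee^{sZ}$ and $Y_t\ge\min\{1,e^Z\}$. Let $s$ attain the minimum in (3), and let $\tilde{\mathbb E}$ denote expectation under the law tilted by $e^{sZ}$. The observations remain independent under this law. Hence $\mu=\tilde{\mathbb E}Z=\partial_s\Phi(s,h)$ satisfies $\tilde{\mathbb E}|Z-\mu|\le C\sqrt\ell$.

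Optimality of $s$ on $[0,1]$ gives $s\mu\le0\le(1-s)\mu$. Therefore both $-sZ$ and $(1-s)Z$ are at least $-|Z-\mu|$. By Jensen's inequality,
$$\mathbb E\min\{1,e^Z\}=e^{\Phi(s,h)}\,\tilde{\mathbb E}\,e^{\min\{-sZ,\,(1-s)Z\}}\ge e^{\Phi(s,h)-C\sqrt\ell}.$$
Combining this with (3) proves the lemma. ∎

### B.3 Proof of Theorem 4.2

If the mean is farther than $\rho$ from $z$, Lemma B.1 bounds the stopping probability by $2^{-2\beta\ell}\le e^{-\beta\ell}$.

Otherwise, put $B=e^{\varepsilon\ell}$ and $\kappa=e^{-(\beta+2\varepsilon)\ell+C\sqrt\ell}$. The variable $V_{t-\ell}$ is independent of the observations in $W_t$, and hence of $E_t$ and $Y_t$. By Lemma 4.1, the stopping probability is at most
$$\sum_{t\ge\ell}\mathbb P(E_t)\,\mathbb P(V_{t-\ell}\le B)\le\kappa\,\mathbb E\sum_{t\ge\ell}Y_t\mathbf 1\{V_{t-\ell}\le B\}.$$
The times with $V_{t-\ell}\le B$ form an initial interval, and $V_t\le B+\ell$ at each of them. The right side is thus at most $\kappa(B+\ell)\le\varphi(\mathfrak d,\ell)$.

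Summing over the rules that are run gives $\mathbb P(\tau_\delta<\infty)\le\sum_\ell\ell\cdot\delta/(2\ell^3)\le\delta$. ∎

### B.4 Proof of Theorem 4.3

It suffices to consider subsequences on which $a/L\to x\in[0,1]$. As a function of $(a,b)$, the quantity $D^\star$ is homogeneous and is $1/J_0$-Lipschitz in each argument. Thus
$$D^\star/L\to D:=\max_{s}\frac{1-x+sx}{J_s}.$$
Fix $\gamma>0$ and put $\ell=\lceil(D+\gamma)L\rceil$.

**Choosing the design.** For every $s$,
$$\frac{1-x+sx}{D+\gamma}\le J_s-\frac{\gamma J_0}{D+\gamma}.$$
We can therefore choose rationals $\alpha>x/(D+\gamma)$, $\beta>(1-x)/(D+\gamma)$ and $\varepsilon>0$ with $\beta+2\varepsilon+s\alpha<J_s$ for all $s$.

For each $s$, apply Theorem 3.3 with a rational $c$ strictly between these two sides. Shrink its neighbourhood so that $c>\beta+2\varepsilon+s'\alpha$ throughout. Finitely many of the neighbourhoods cover $[0,1]$. Take their triples $(g_j,h_j,c_j)$, a positive rational $\rho$ below all their radii, and a rational $z$ within $\rho/4$ of $\theta$. This gives a design, independent of $N$, with $P[h_j]<1$ and $Q[\ln g_j]>c_j$ for all $j$.

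For large $N$ its rule of length $\ell$ is run, because $\beta\ell-b$ grows linearly in $\ell$. Also $e^{\alpha\ell}\ge2N$, and $mr\le N$ because $L=o(N)$.

**The rule stops in time.** Fix $n\in[N,2N]$ and a law in $\mathfrak M(n,\eta)$. The following estimates are uniform in these choices. The gate opens with probability $1-o(1)$ by Lemma B.1. The event $E_{n+\ell}$ has probability $1-o(1)$ by the law of large numbers.

It remains to bound $V_n$. We use a counting argument from universal portfolios [Ordentlich and Cover, 1998]. With $\lambda$ ranging over probability vectors,
$$\max_{h\in\mathcal H}\prod_{u\in W_t}h(X_u)\le\sum_{(j_u)}\Big(\max_\lambda\prod_u\lambda_{j_u}\Big)\prod_uh_{j_u}(X_u).$$
Index sequences with the same letter counts share a maximizing $\lambda$, so their coefficients sum to at most one. There are at most $(\ell+1)^k$ possible counts. For $t\le n$, each product $\prod_uh_{j_u}(X_u)$ has expectation at most $e^{\eta\ell}$. Therefore
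$$\mathbb P(V_n>e^{\varepsilon\ell})\le ne^{-\alpha\ell}(\ell+1)^ke^{(\eta-\varepsilon)\ell}\to0.$$
Thus $\tau_\delta\le n+\ell$ with probability $1-o(1)$. Letting $\gamma\downarrow0$ completes the proof. ∎

## C Proof of Theorem 5.1

We combine a change of measure over disjoint blocks, in the manner of Lai [1998], with sparse mixtures of the kind studied by Ingster [1997] and Donoho and Jin [2004]. Here the sparse mixture plays the role of the null.

### C.1 Change of Measure

For an integer $\ell$ with $1\le\ell=O(L)$, put $K=\lfloor N/\ell\rfloor$ and $n_k=N+(k-1)\ell$. For $1\le k\le K$, call $(n_k,n_k+\ell]$ the $k$th block. Note that $K\to\infty$ and $\ln K=a-o(L)$.

**Lemma C.1.** *Let $M$ be a law with $M(\tau<\infty)\le\delta$. Suppose that laws $\mathbb P_1,\dots,\mathbb P_K$ satisfy the following, uniformly in $k$.*

- *$\mathbb P_k(\tau\le n_k)\le\delta$ and $\mathbb P_k(\tau>n_k+\ell)\le\delta'+o(1)$.*
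- *As laws of the first $n_k+\ell$ observations, $M\ge w\mathbb P_k$ on a set of $\mathbb P_k$-probability $1-o(1)$.*

*Then $\delta\ge(1/2-\delta'-o(1))Kw$.*

*Proof.* The events $\{n_k<\tau\le n_k+\ell\}$ are disjoint, and each has $M$-probability at least $w(1-\delta-\delta'-o(1))$. ∎

As in Appendix B.4, we may pass to a subsequence on which $a/L$ converges. A fixed $s$ then attains the relevant maximum up to $o(L)$. So it suffices to prove the bound $(b+sa)/J_s-o(L)$ for each fixed admissible $s$ with $J_s<\infty$.

Suppose instead that, along a subsequence, the delay is at most $(b+sa)/J_s-2\gamma L$ for some $\gamma>0$. Put
$$\ell=\lfloor(b+sa)/J_s-\gamma L\rfloor.$$
Then $\ell\to\infty$, $\ell=O(L)$, and the delay is eventually at most $\ell$.

Let $S$ attain $J_s$, with $S=P$ if $s=1$. By the law of large numbers,
$$S^{\otimes\ell}\ge e^{-\ell\,\mathrm{KL}(Q\|S)-o(L)}Q^{\otimes\ell}\quad\text{on a set of }Q^{\otimes\ell}\text{-probability }1-o(1).\tag{4}$$

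Define $M$ by marking each block independently with a probability $\pi$ chosen below. Given the marks, the observations are independent, with law $S$ in marked blocks and law $P$ everywhere else. This is a mixture of null streams, so $M(\tau<\infty)\le\delta$.

In each case below we verify the hypotheses of Lemma C.1 with
$$Kw\ge\exp\{sa-\ell J_s-o(L)\}.\tag{5}$$
This gives $\delta\ge\delta\,e^{\gamma J_sL-o(L)}$, which is a contradiction.

For $0<s<1$, write $f=dS/dP$, $p=1/(1-s)$ and $\Lambda=\Lambda_s(S\|P)$. The product $F$ of $f(X_u)$ over a block satisfies $\mathbb E_PF=1$ and $\mathbb E_PF^p=e^{p\ell\Lambda}$.

### C.2 Exactly i.i.d. Segments (Parts 2 and 3)

Let $\mathbb P_k=P^{\otimes n_k}\otimes Q^{\otimes\infty}$. The first hypothesis of Lemma C.1 follows from validity and the assumed delay bound.

**Case $s=1$.** Here $M=P^{\otimes\infty}$, and (4) gives (5) directly. Only validity under $P^{\otimes\infty}$ is used, which proves part 3.

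**Case $s=0$.** Take $\pi=1/K$. Block $k$ is the only marked block with probability at least $1/(eK)$. Together with (4), this gives (5).

**Case $0<s\le1/2$.** Take $\pi=K^{-1/p}e^{-\ell\Lambda}$, which is eventually at most $1/2$. On the first $n_k$ observations, $M$ has density
$$R_k=\prod_{j<k}(1+y_j),\qquad y_j=\pi(F^{(j)}-1),$$
with respect to $P^{\otimes n_k}$, where $F^{(j)}$ is the product over block $j$. Under $P$,
$$y_j\ge-\tfrac12,\qquad\mathbb Ey_j=0,\qquad\mathbb E|y_j|^p\le2\pi^pe^{p\ell\Lambda}=2/K.$$
Since $1<p\le2$, we have $y-\ln(1+y)\le\min\{y^2,|y|\}\le|y|^p$ for $y\ge-1/2$. Hence $\mathbb E[-\ln R_k]\le2$. Also $\mathbb E(\ln R_k)_+\le\mathbb ER_k=1$, so $\mathbb E(-\ln R_k)_+\le3$.

By Markov's inequality, $R_k\ge e^{-\sqrt L}$ with $\mathbb P_k$-probability at least $1-3/\sqrt L$. Block $k$ is marked with probability $\pi$, independently of the past. By (4), we may take $w=\pi e^{-\ell\,\mathrm{KL}(Q\|S)-o(L)}$. Since $K\pi=K^se^{-\ell\Lambda}$, this gives (5).

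### C.3 Perturbed Segments (Part 1)

Because $\mathcal D_\eta\ge\mathcal D_0$, only $1/2<s<1$ remains. Put
$$\xi=\min\{\eta/2,\ 1/L\},\qquad\pi=\xi^2K^{-1/p}e^{-\ell\Lambda}.$$
Then $\xi\to0$ and $\ln(1/\xi)=o(L)$.

For $t$ in a block, let $F_t^-$ be the product of $f(X_u)$ over the earlier times of that block, and let $F_t=F_t^-f(X_t)$. Under $M$, the conditional law of $X_t$ is
$$(1-\omega_t)P+\omega_tS,\qquad\omega_t=\frac{\pi F_t^-}{1-\pi+\pi F_t^-}\le2\pi F_t^-.$$
Call $t$ *bad* if $\pi F_t>\xi$. Define $M'$ by the same conditional laws with one modification: a draw from the $S$ component that would make $t$ bad is replaced by a fresh draw from $P$. The resulting conditional density with respect to $P$ is at most
$$1+\omega_tf(x)\,\mathbf 1\{\pi F_t^-f(x)\le\xi\}\le1+2\xi\le e^\eta.$$
Hence following $M'$ up to time $n_k$ and $Q$ afterwards gives a member of $\mathfrak M(n_k,\eta)$.

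On paths without bad times, $M'\ge M$. Let $A$ be the event that a given block contains a bad time. Doob's maximal inequality and Hölder's inequality give
$$P^{\otimes\ell}(A)\le(\pi/\xi)^pe^{p\ell\Lambda},\qquad S^{\otimes\ell}(A)=\mathbb E_P[F\mathbf 1_A]\le(\pi/\xi)^{p-1}e^{p\ell\Lambda}.$$
Thus $M(A)\le(1+\xi)\xi^p/K$. Summing over blocks, the total variation distance between $M$ and $M'$ is at most $2\xi^p=o(1)$.

Now let $\mathbb P_k$ follow $M$ up to time $n_k$ and $Q$ afterwards. Validity gives $\mathbb P_k(\tau\le n_k)\le\delta$. The delay bound and the total variation estimate give $\mathbb P_k(\tau>n_k+\ell)\le\delta'+o(1)$. By (4), we may again take $w=\pi e^{-\ell\,\mathrm{KL}(Q\|S)-o(L)}$. Since $K\pi=\xi^2K^se^{-\ell\Lambda}$, inequality (5) follows. ∎

## D Proof of Theorem 5.3

### D.1 Lower Bound

Fix $\gamma>0$ and put
$$\ell_1=\lfloor(a/J_1-\gamma L)_+\rfloor,\qquad\ell_2=\lfloor(b/J_0-\gamma L)_+\rfloor,\qquad\ell=\ell_1+\ell_2.$$
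If $\ell_1=0$ or $\ell_2=0$, Theorem 5.1(2) already gives the claim up to $\gamma L+o(L)$. So assume that both are positive, and suppose that the delay is at most $\ell$ along a subsequence. Use the blocks of Appendix C.1, and let $S$ attain $J_0$.

We build a null that waits for a stretch resembling $Q$ and then switches to $S$. Independently in each block, draw the first $\ell_1$ observations from $P$, and let $H$ be the product of $dQ/dP$ over them. Mark the block with probability $\min\{1,H/(LK)\}$. Draw its last $\ell_2$ observations from $S$ if it is marked, and from $P$ otherwise. Outside the blocks, use $P$.

Every conditional law of the resulting stream $M$ is a mixture of $P$ and $S$. So $M$ is a martingale null stream, and $M(\tau<\infty)\le\delta$. Since $\mathbb E_PH=1$, the probability that any block is marked is at most $1/L$.

Let $\mathbb P_k$ follow $M$ up to time $n_k$ and $Q$ afterwards. It is within total variation distance $1/L$ of $P^{\otimes n_k}\otimes Q^{\otimes\infty}$, so the first hypothesis of Lemma C.1 holds.

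Under $Q$, with probability $1-o(1)$, we have $\ln H\le\ell_1J_1+o(L)\le\ln(LK)$. On this event the law of a block under $M$ is at least
$$\frac H{LK}\,P^{\otimes\ell_1}\otimes S^{\otimes\ell_2}=\frac1{LK}\,Q^{\otimes\ell_1}\otimes S^{\otimes\ell_2}.$$
Applying (4) with $\ell_2$ in place of $\ell$, we may take $Kw=e^{-\ell_2J_0-o(L)}\ge\delta e^{\gamma J_0L-o(L)}$. This contradicts Lemma C.1. Letting $\gamma\downarrow0$ proves the lower bound.

### D.2 Upper Bound

Enumerate the tuples $(z,\rho,\alpha,\beta,g_0,g_1)$ with $z\in\mathbb Q^d$, positive rationals $\rho,\alpha,\beta$, and $g_0,g_1\in\mathcal F_0$, such that $S[g_0]\le1$ whenever $S\in\mathcal P_\vartheta$ and $\|\vartheta-z\|\le\rho$.

Each tuple and each pair $\ell_1,\ell_2\ge1$ define a rule, which uses the gate with $\lceil2\beta\ell_2\rceil$ blocks. Call $t\ge\ell_1$ a *trigger* if $\prod_{u=t-\ell_1+1}^tg_1(X_u)\ge e^{\alpha\ell_1}$. The rule stops at time $t+\ell_2$ if the gate is open, $t$ is one of the first $\ell_1$ triggers, and
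$$\prod_{u=t+1}^{t+\ell_2}g_0(X_u)\ge e^{\beta\ell_2}.$$

**Validity.** Consider a martingale null stream. If its mean is within $\rho$ of $z$, the last product has conditional expectation at most one at each trigger, because triggers are stopping times. The rule then stops with probability at most $\ell_1e^{-\beta\ell_2}$. For other means, Lemma B.1 gives the same bound.

With $\ell=\ell_1+\ell_2$, run the rule of the $i$th tuple whenever $i\le\ell$ and $\ell_1e^{-\beta\ell_2}\le\delta/(2\ell^4)$. There are at most $\ell^2$ such rules for each $\ell$, so their earliest stopping time is strongly $\delta$-valid.

**Delay.** Fix positive rationals $\alpha<J_1$ and $\beta<J_0$, and fix $\gamma>0$. Theorem 3.3 at $s=0$ and at $s=1$ gives a tuple with
$$\|z-\theta\|\le\rho/4,\qquad Q[\ln g_0]>\beta,\qquad Q[\ln g_1]>\alpha,\qquad P[g_1]\le1.$$
Take $\ell_1=\lceil a/\alpha+\gamma L\rceil$ and $\ell_2=\lceil b/\beta+\gamma L\rceil$. For large $N$ this rule is run, and its gate opens by time $N$ with probability $1-o(1)$.

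Under any law in $\mathfrak M(n,\eta)$ with $N\le n\le2N$, a trigger occurs by time $n$ with probability at most $2Ne^{(\eta-\alpha)\ell_1}=o(1)$. By the law of large numbers, with probability $1-o(1)$, the time $n+\ell_1$ is a trigger and the next $\ell_2$ observations pass the $g_0$ test. If there was no trigger by time $n$, this trigger is among the first $\ell_1$. The delay is therefore at most $\ell_1+\ell_2$ for large $N$. Letting $\alpha\uparrow J_1$, $\beta\uparrow J_0$ and $\gamma\downarrow0$ completes the proof. ∎
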